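# Near-Optimal Cell Suppression Without Sampling for Independent Boolean Data

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An agency that publishes a two-way table of counts often protects the people in it by leaving some entries blank. A table with $m$ rows and $n$ columns has $T=(m+1)(n+1)$ cells once the row sums, column sums and grand total are included. These sums tie the cells together, so a set of individually harmless entries can be unsafe to publish as a whole.

Nabar and Mishra [20] gave a suppressor with a rigorous guarantee. Their Theorem 2 says that, with probability at least $1-\delta$, the published table changes an attacker's belief about each individual by a factor of at most $1\pm\epsilon$. They make the suppressor algorithmic when the private values are independent bits. Three difficulties remain even in that case. Each decision requires $(T/\delta)\ln(T/\delta)$ samples from a posterior distribution. The suppressor must know the prior. Finally, its utility is proved only for a table with one cell. Nabar and Mishra ask whether sampling and knowledge of the prior can be avoided, possibly by changing the definition of privacy.

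We keep their definition and strengthen their result, for independent Boolean data and any fixed choice of rows and columns. Our suppressor is deterministic and draws no samples. It needs only a lower bound on the variance of each cell. Given these bounds, its operation count is polynomial in $T$ and does not depend on $\epsilon$, $\delta$ or the population size.

It is also optimal up to a polylogarithmic factor in the size of the population. Suppose some private suppressor publishes a given set of cells with probability $1-\delta$ on a population of $N$ people. That suppressor may inspect the data and use unlimited time. Then our test accepts the same set on a population $O(\log^3(NT/\delta))$ times as large. This comparison assumes that $\delta\le\epsilon^2$ and that the nonempty cells of the smaller population have variance bounded below by a constant.

Both guarantees come from a description of the safe sets of cells in terms of electrical networks. Our contributions are as follows.

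- In Section 3, we show that a normal approximation can declare a table safe although it discloses an individual's value with probability close to one.
- In Section 4, we define the quantity that replaces the normal approximation. It is an effective resistance, computed after distant vertices have been repeatedly deleted.
- In Section 5, we give the suppressor, state the main theorem, and show that a small value of this resistance is sufficient for privacy.
- In Section 6, we show that a small value is also necessary, under the assumptions above and up to the stated factor. We also prove a many-cell utility guarantee, of the kind conjectured in [20], for the suppressor of that paper.

## 2 Related Work

The closest work is [20], which adapts simulatable auditing [13] to tables. Representing suppressed cells by a bipartite graph or a flow network is classical [9, 6]. That literature asks whether a cell's value, or a narrow interval for it, can be deduced with certainty.

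Sampling algorithms have improved greatly since [20] invoked the algorithm of Jerrum, Sinclair and Vigoda [11]. There are now approximation schemes for the permanent in nearly cubic time [4], for tables with log-concave entry weights [5], and for cell-bounded tables with margins written in binary [21]. A faster sampler does not reduce the number of samples used in [20], remove the need for the prior, or give a utility guarantee.

The idea that other people's data can serve as noise appears in noiseless, coupled-worlds and Pufferfish privacy [2, 1, 14]. The privacy of a single sum with large variance is well understood [8, 2], and we claim no novelty for that case. Bon et al. [3] analyze threshold suppression cell by cell and leave summation constraints for future work. We know of no earlier two-sided criterion for prior-to-posterior privacy that covers arbitrary sets of interior cells and sums.

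Our proofs concern the degree sequence of a randomly oriented graph. Isaev, Iyer and McKay [10] obtain precise asymptotics for such sequences under polynomial degree and strong expansion assumptions. We need a coarser estimate that holds without those assumptions. Effective resistance has also been used to bound correlations in the related XY model [7].

Several techniques are borrowed. Extracting fair coins from integer variables is a standard method for local limit theorems [18]. Pairing incoming with outgoing edges comes from the study of Eulerian orientations [22, 19]. Our elimination argument follows the matrix martingale analysis of approximate Gaussian elimination by Kyng and Sachdeva [15], with a random pairing in place of their independent samples. Our lower bound exchanges a path between two configurations, as in [11].

## 3 Normal Approximations Miss Leaks

Suppose that all row and column sums are published and all interior cells are suppressed. View each interior cell as a resistor between its row and its column, with conductance equal to the variance of its value.

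If the data were Gaussian, the sums would explain a fraction $\mathrm{Var}(X_k)\cdot R$ of the variance of a private value $X_k$. Here $R$ is the effective resistance across the cell containing $k$. This suggests publishing whenever all these resistances are small. For integer data that rule fails.

**The Table:** Let $L$ be large and odd, and let $h=\lfloor L/(4\ln L)\rfloor$. Place one individual in the cell joining row $u$ to column $v$. Join $u$ to $v$ also by $L$ internally disjoint paths of $L$ cells each, and place $h$ individuals in each of these cells. All other cells are empty, and all private values are independent fair bits. The table has $m=n=1+L(L-1)/2$. The effective resistance across every nonempty cell is at most $4/h=O(\log m/\sqrt m)$.

**The Attack:** Let $M_1,\dots,M_L$ be the values along one path, starting at $u$. Each $M_i+M_{i+1}$ is a published sum. The attacker therefore knows $M_1-\zeta/L$, where
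$$\zeta=\sum_{i=1}^L(-1)^{i-1}(M_i-h/2).$$
Hoeffding's inequality gives $\Pr(|\zeta|\ge L/2)\le 2e^{-L/(2h)}\le 2/L^2$. With probability at least $1-2/L$, rounding recovers $M_1$ on every path. Subtracting these values from the sum of row $u$ reveals the lone individual's bit.

The long paths carry much current in total, but they give almost no protection. A correct test must discard them.

## 4 Framework

### 4.1 Privacy and Utility Definitions

Each individual $k$ belongs to a publicly known interior cell and holds a bit $X_k$. Under a *product prior* $D$ the bits are independent, with $\Pr(X_k=1)=p_k\in(0,1)$ and $q_k=1-p_k$. Individuals whose values are already known contribute constants and are left out.

An interior cell $e$ is *occupied* if it contains an individual. Its variance is $\sigma_e^2=\sum_{k\in e}p_kq_k$. The row sums, column sums and grand total are the *marginal cells*. Throughout, $0<\epsilon,\delta\le 1/2$ and
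$$\lambda=\ln\frac{T}{\epsilon\delta}.$$

A *suppressor* is any procedure, possibly randomized and data-dependent, that outputs a table $M$ in which every entry is either correct or blank. The following is the guarantee of [20].

**Definition 1 (Privacy)** *An output $M$ is $\epsilon$-semantically private if, for all $k$ and all $b\in\{0,1\}$,*
$$\left|\frac{\Pr(X_k=b\mid M)}{\Pr(X_k=b)}-1\right|\le\epsilon .$$
*An $(\epsilon,\delta)$-suppressor for $D$ is one whose output has this property with probability at least $1-\delta$. All probabilities are over $D$ and the suppressor's coins.*

A *pattern* is a set of cells to be published. We measure utility against the following benchmark.

**Definition 2 (Publishable Pattern)** *A pattern $\Pi$ is $(\epsilon,\delta)$-publishable under $D$ if some $(\epsilon,\delta)$-suppressor for $D$ reveals all of $\Pi$ with probability at least $1-\delta$.*

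Every subset of a publishable pattern is publishable.

### 4.2 The Network of a Pattern

Take a vertex for each of the $m+1$ rows and $n+1$ columns, and an edge for each cell. Direct the interior cells and the grand total from row to column. Direct the other marginal cells from column to row. The cell values then form a circulation, and the marginal cells form a spanning tree.

Given a pattern $\Pi$, construct a multigraph $G(\Pi)$ as follows.

1. Contract the marginal cells outside $\Pi$.
2. Delete the remaining marginal cells and the unoccupied interior cells.
3. Detach each occupied cell in $\Pi$, giving it two new endpoints of its own.

The edges of $G(\Pi)$ are the occupied cells, and each component has at most $m+n+2\le T$ vertices. If individual $k$ lies in a cell directed from $u$ to $v$, put $a_k=\mathbf 1_v-\mathbf 1_u$, which is zero for a loop. Define
$$S=\sum_k X_ka_k .$$

**Lemma 1** *The vector $S$ and the values of the cells in $\Pi$ determine each other.*

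*Proof.* The coordinates of $S$ at the new endpoints record exactly the published occupied cells. At any other vertex, three quantities add up to zero: the coordinate of $S$, the net inflow of the published interior cells in their original positions, and the net inflow of the published marginal cells. The published marginal cells form a spanning tree on these vertices. A flow on a tree and its net inflows determine each other. ∎

### 4.3 Core Resistance

Give each edge of a multigraph $G$ a positive conductance. Write $R_G(x,y)$ for effective resistance and $\operatorname{diam}G=\max_{x,y}R_G(x,y)$. Write $R_G(x,\{u,v\})$ for the resistance from $x$ to $u$ and $v$ shorted together. Resistances between different components are infinite. Let $G[U]$ be the network induced on $U$.

**Definition 3 (Core Resistance)** *Let $e$ be an edge with endpoints $u\ne v$, and let $r>0$. A set $U\supseteq\{u,v\}$ is $r$-tight if $R_{G[U]}(x,\{u,v\})\le r$ for all $x\in U$. The $r$-core of $e$ is the largest $r$-tight set $U^*$, and*
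$$R^{(r)}_G(e)=R_{G[U^*]}(u,v).$$
*For a loop we put $R_G^{(r)}(e)=0$.*

By Rayleigh monotonicity a union of tight sets is tight, so the core exists. It can be found by *peeling*. Start with the component of $e$. While some vertex has resistance greater than $r$ to $\{u,v\}$ in the current network, delete it. Monotonicity shows that no vertex of the core is ever deleted. The process stops at a tight set, so it stops at the core.

The core resistance is nonincreasing in $r$, and is at most the reciprocal of the conductance of $e$. If every conductance of $G'$ is at least $A$ times that of $G$, then an $r$-tight set of $G$ is $(r/A)$-tight in $G'$. Hence
$$R^{(r/A)}_{G'}(e)\le R^{(r)}_G(e)/A. \tag{1}$$

## 5 An Algorithm for Cell Suppression

### 5.1 The Suppressor

The input consists of $\epsilon$, $\delta$, the set $E$ of occupied cells, a variance lower bound $w_e>0$ for each $e\in E$, and an ordering of the $T$ cells by priority. With $c_1$ the constant of Theorem 2 below, set
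$$r=\frac{c_1}{9\lambda\ln T},\qquad \tau=\min\left\{r,\ \frac{c_1\epsilon^2}{\lambda}\right\}.$$

**Algorithm 1** Test(Π)

```
1: Build G(Π), with conductance w_e on each cell e in E
2: for each e in E that is not a loop do
3:     Find the r-core of e by peeling
4:     If the resistance across e in its core exceeds τ then reject
5: end for
6: accept
```

**Algorithm 2** Core Suppressor

```
1: Π ← ∅
2: for each cell c, in priority order, do
3:     If Test(Π ∪ {c}) accepts then add c to Π
4: end for
5: Output Π* = Π, the set of cells to publish
```

The pattern does not depend on the private data, so the suppressor is simulatable. Our main result is the following.

**Theorem 1** *Given $r$ and $\tau$, Algorithm 2 uses $O(T^2(m+n)^4)$ arithmetic operations. There is an absolute constant $C$ for which its output satisfies the following.*

*(a) **Privacy.** Publishing exactly $\Pi^*$ is an $(\epsilon,\delta)$-suppressor for every product prior whose occupied cells are $E$ and whose variances satisfy $\sigma_e^2\ge w_e$.*

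*(b) **Utility.** Suppose $\delta\le\epsilon^2$ and $0<\kappa\le1/2$. Let $D_0$ be a product prior on $N_0$ individuals, with occupied cells $E$, such that*
$$\kappa\le\sigma_e^2(D_0)\le \frac{w_e}{A}\quad\text{for all }e\in E,\qquad A=\frac{C}{\kappa^2}\ln^3\frac{N_0T}{\delta}.$$
*Then Algorithm 1 accepts every pattern that is $(\epsilon,\delta)$-publishable under $D_0$. Consequently, $\Pi^*$ contains every initial segment of the ordering that is publishable under $D_0$. Moreover, for each $c\notin\Pi^*$, the pattern $\Pi^*\cup\{c\}$ is not publishable under $D_0$.*

*(c) **Number of suppressions.** Under the hypotheses of (b), let $s$ be the least number of cells omitted by a pattern publishable under $D_0$. For an explicit ordering depending only on $w$ and $\tau$, the algorithm suppresses at most $\min\{4s,\ s+m+n+1\}$ cells.*

For example, (b) applies when $w$ is the variance vector of a population with $\lceil A\rceil$ independent copies of each individual of $D_0$. The lower bound $\kappa$ follows from the assumption used for utility in [20]: if all $p_k$ lie in $[\Delta,1-\Delta]$, one can take $\kappa=\Delta/2$. Part (a) needs no such assumption.

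Theorem 1 and the remaining results are proved in the Appendix.

### 5.2 A Sufficient Condition for Privacy

Part (a) follows from a local criterion.

**Theorem 2** *There is an absolute constant $c_1>0$ with the following property. Let $D$ be a product prior, and give $G=G(\Pi)$ the conductances $\sigma_e^2$. Suppose that for each occupied cell with endpoints $u\ne v$ there is a set $U\supseteq\{u,v\}$ with*
$$\operatorname{diam}G[U]\le\frac{c_1}{\lambda\ln|U|},\qquad R_{G[U]}(u,v)\le\frac{c_1\epsilon^2}{\lambda}.$$
*Then publishing exactly $\Pi$ is an $(\epsilon,\delta)$-suppressor for $D$.*

The main step is to find binomial noise already present in the data. We eliminate the vertices other than $u$ and $v$ one at a time, splicing pairs of fair coins into single coins. The number of coins left at the end is at least half the effective conductance.

**Theorem 3** *There is an absolute constant $c_0>0$ with the following property. Let $G$ be a network on $\nu\ge2$ vertices, with one directed edge of conductance $p_kq_k$ for each independent bit $X_k$. Let $S=\sum_kX_ka_k$, let $u\neq v$ be vertices, and let $0<\beta\le1/2$. Suppose that*
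$$\operatorname{diam}G\le\frac{c_0}{\ln\nu\,\ln(\nu/\beta)}.$$
*Then there are a random variable $F$, jointly distributed with the data, and functions $W$ and $K$ of $F$ such that, conditionally on $F$,*
$$S=W+B(\mathbf 1_v-\mathbf 1_u),\qquad B\sim\mathrm{Bin}(K,1/2).$$
*Moreover, $K\ge 1/(2R_G(u,v))$ with probability at least $1-\beta$.*

## 6 Utility

Peeling might appear to discard useful protection. The next theorem shows that, at a logarithmic radius, it discards very little. The conclusion applies to every suppressor, whether or not it is simulatable or efficient.

**Theorem 4** *Let $D$ be a product prior on $N$ individuals in which every occupied cell has variance at least $\kappa\in(0,1/2]$. Give $G=G(\Pi)$ the conductances $\sigma_e^2$. If $\Pi$ is $(\epsilon,\delta)$-publishable under $D$, then every occupied cell $e$ satisfies*
$$R_G^{(r_0)}(e)\le\frac{5000(\epsilon^2+\delta)}{\kappa^2},\qquad\text{where } r_0=\frac2\kappa\ln\frac{T\sqrt N}{\epsilon}.$$

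To state the key step, fix a cell directed from $u$ to $v\ne u$ and put $a=\mathbf 1_v-\mathbf 1_u$. For $U\supseteq\{u,v\}$, let $S_U$ be the sum of $X_ka_k$ over the individuals in $G[U]$. Define
$$t(U)=d_{TV}(S_U,\ S_U+a),$$
the total variation distance between the two laws. It measures how well an attacker who knows all data outside $G[U]$ can detect one extra unit in the cell.

**Lemma 2** *Let $D$, $\kappa$ and $G$ be as in Theorem 4, with $\Pi$ arbitrary. If $x\in U\setminus\{u,v\}$ and $R=R_{G[U]}(x,\{u,v\})$, then*
$$t(U\setminus\{x\})\le t(U)+\sqrt N\,e^{-\kappa R/2}.$$

Thus the attacker gains almost nothing from being told all the data at a distant vertex. This holds even when those data cannot be recovered from the table.

Nabar and Mishra conjectured that their one-cell utility theorem extends to larger tables. Theorem 2 gives such an extension once the rows and columns are fixed.

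**Corollary 1** *There is an absolute constant $C'$ with the following property. Suppose that every occupied cell of a product prior has variance at least $C'\lambda/\epsilon^2$. Run Algorithm 3 of [20] with the marginal cells published, using exact samples and exact posteriors. With probability at least $1-\delta$ it suppresses no cell.*

## 7 Conclusions and Future Work

For two-way tables of independent bits, the privacy guarantee of [20] can be obtained deterministically from variance lower bounds alone. When occupied cells have variance bounded below and $\delta\le\epsilon^2$, core resistance characterizes the publishable patterns up to a polylogarithmic factor in population size.

We have not optimized the constants, and we do not know the best power of the logarithm. On a fixed population, a suppressor that adapts to the published values may reveal more than ours does. Dependent individuals and tables of higher dimension are not covered by our results.

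## 8 Appendix

**Standard Facts:** We use the following results. All matrices are real and symmetric.

- **(F1)** In a connected network with Laplacian $L$,
$$R(x,y)=(\mathbf 1_x-\mathbf 1_y)^\top L^+(\mathbf 1_x-\mathbf 1_y)=\max_f\frac{(f(x)-f(y))^2}{f^\top Lf},$$
where $f$ ranges over nonconstant functions. This is also the least energy of a unit flow from $x$ to $y$. The unit current flow carries at most one unit on each edge [16, Chapter 2].
- **(F2)** Suppose independent positive semidefinite matrices of dimension at most $\nu$ have norms at most $b$ and expected sum $I$. Then their sum is $\succeq I/2$ with probability at least $1-\nu e^{-1/(8b)}$ [23, Theorem 1.1].
- **(F3)** For fixed $\Xi$ and random $Y$, $\mathbb E\operatorname{tr}e^{\Xi+Y}\le\operatorname{tr}\exp(\Xi+\log\mathbb Ee^Y)$. Also $\operatorname{tr}e^{\Xi+Y}\le\operatorname{tr}(e^\Xi e^Y)$, and both $\operatorname{tr}\exp$ and $\log$ are monotone in the semidefinite order [23, Sections 2–3].
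- **(F4)** If a function $J$ of $d$ independent bits changes by at most one when one bit changes, then $\mathbb Ee^{z(J-\mathbb EJ)}\le e^{z^2d/8}$ for all real $z$ [17].
- **(F5)** Call a polynomial *stable* if it is identically zero or does not vanish when all variables have positive imaginary part. Differentiation and substitution of real values preserve stability [24, Lemma 2.4]. A nonzero real univariate stable polynomial has only real roots. If its coefficients $y_j$ are nonnegative, Newton's inequalities give $y_{j-1}y_{j+1}\le y_j^2$.

We first analyze a single elimination step.

**Lemma 3** *Let $d\ge2$. For each pair $\{g,h\}\subseteq[d]$ let $Q_{gh}\succeq0$ have norm at most $\rho$, and put $\mathrm{Cl}=\frac1d\sum_{\{g,h\}}Q_{gh}$. Let $J=\min\{J',d-J'\}$ with $J'\sim\mathrm{Bin}(d,1/2)$. Let $Z$ be the sum of $Q_{gh}$ over $J$ uniformly random disjoint pairs. If $|\theta|\rho\le1/202$, then for every $\Xi$,*
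$$\mathbb E\operatorname{tr}\exp\big(\Xi+\theta(Z-\mathrm{Cl})\big)\le\operatorname{tr}\exp\Big(\Xi+\big(2|\theta|/\sqrt d+406\theta^2\rho\big)\mathrm{Cl}\Big).$$

**Proof of Lemma 3:** Put $\theta'=\theta+202\theta^2\rho$, so that $|\theta'|\le2|\theta|$. For $\Omega\subseteq[d]$, let $Q_\Omega$ be the average of $Q_{gh}$ over pairs in $\Omega$, or zero if there are none. Let $Z_{\Omega,j}$ be the sum over $j\le|\Omega|/2$ uniformly random disjoint pairs in $\Omega$. We show by induction on $j$ that, for all $\Xi$,
$$\mathbb E\operatorname{tr}\exp(\Xi+\theta Z_{\Omega,j})\le\operatorname{tr}\exp(\Xi+\theta'jQ_\Omega). \tag{2}$$

The case $j=0$ is trivial. For $j\ge1$, choose the first pair $\{g,h\}$ and let $\Omega'=\Omega\setminus\{g,h\}$. By induction, the left side of (2) is at most
$$\mathbb E\operatorname{tr}\exp\big(\Xi+\theta Q_{gh}+\theta'(j-1)Q_{\Omega'}\big). \tag{3}$$

If $j=1$, put $V=0$. Otherwise $\omega=|\Omega|\ge4$. In that case let $V$ be $(j-1)/\binom{\omega-2}{2}$ times the sum of $Q$ over the $2\omega-3$ pairs in $\Omega$ that meet $\{g,h\}$. In both cases $(j-1)Q_{\Omega'}+V$ is deterministic. The total weight in a nonzero $V$ is at most $(2\omega-3)/(\omega-3)\le5$. Hence $\|V\|\le5\rho$ and, by symmetry, $\mathbb EV\preceq5Q_\Omega$.

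The exponent in (3) equals $\Xi+(\theta+\theta'(j-1))Q_\Omega+Y$, where
$$Y=\theta(Q_{gh}-Q_\Omega)-\theta'(V-\mathbb EV).$$
We have $\mathbb EY=0$ and $\|Y\|\le11|\theta|\rho\le1$. Also
$$\mathbb EY^2\preceq2\theta^2\,\mathbb EQ_{gh}^2+2\theta'^2\,\mathbb EV^2\preceq202\theta^2\rho\,Q_\Omega .$$
Since $e^Y\preceq I+Y+Y^2$, it follows that $\log\mathbb Ee^Y\preceq(\theta'-\theta)Q_\Omega$. Now (F3) proves (2).

It remains to average over $J$. Write $Q=Q_{[d]}=\frac2{d-1}\mathrm{Cl}$, so that $dQ\preceq4\,\mathrm{Cl}$. Applying (F4) to each eigenvalue of $Q$ gives
$$\log\mathbb Ee^{\theta'(J-\mathbb EJ)Q}\preceq\theta'^2dQ^2/8\preceq2\theta^2\rho\,\mathrm{Cl}.$$
Moreover $d-\sqrt d\le2\mathbb EJ\le d$, because $J=d/2-|J'-d/2|$. Therefore $|2\mathbb EJ/(d-1)-1|\le2/\sqrt d$, and
$$\theta'(\mathbb EJ)Q-\theta\,\mathrm{Cl}\preceq\big(2|\theta|/\sqrt d+404\theta^2\rho\big)\mathrm{Cl}.$$
Apply (2) conditionally on $J$, with $\Xi-\theta\,\mathrm{Cl}$ in place of $\Xi$, and then apply (F3). ∎

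**Proof of Theorem 3:** Put $\rho=\operatorname{diam}G$ and ignore loops. We reveal information in stages, and $F$ is everything revealed. If a stage fails, we reveal all the data and put $K=0$.

*Step 1: fair coins.* Draw an independent copy $X'$ of $X$ and reveal $X+X'$. Let $H_0$ consist of the edges with $X_k+X'_k=1$, each given conductance one. Conditionally, the bits on these edges are independent and fair.

Each edge is present independently with probability $2p_kq_k$, so the Laplacian $L_0$ of $H_0$ has mean $2L_G$. Normalize by $(2L_G)^{-1/2}$ on $\mathbf 1^\perp$. By (F1), each summand then has norm at most $\rho/2$. By (F2), $L_0\succeq L_G$ except with probability $\nu e^{-1/(4\rho)}$, which is at most $\beta/2$ when $c_0$ is small.

The stage fails if $L_0\not\succeq L_G$. Otherwise $H_0$ is connected and $R_{H_0}\le R_G$ for all pairs. We condition on such an $H_0$.

Orient edge $k$ along its given direction if $X_k=1$, and against it otherwise. We maintain the following invariant for a loopless multigraph $H_t$. Given the revealed information, $H_t$ is known, its edges have independent fair orientations, and
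$$S=(\text{a known vector})+\tfrac12\sum_{y\to z\text{ in }H_t}(\mathbf 1_z-\mathbf 1_y). \tag{4}$$

*Step 2: eliminating a vertex.* Let $x\notin\{u,v\}$ have degree $d$. Choose a uniformly random maximum matching between its incoming and outgoing edges. Reveal the matched pairs as unordered pairs, and reveal the orientations of the unmatched edges at $x$. Delete $x$, replace each pair $yx,xz$ by an edge $yz$, and discard loops. A path $y\to x\to z$ becomes the arc $y\to z$, so (4) is preserved.

Suppose there are $J$ pairs. Exactly $2^J$ orientations at $x$ agree with the revealed information. They all have the same in-degree, so they are equally likely to produce this matching. Hence the new edges have independent fair orientations, independent of the other edges.

By symmetry among the $d$ edges, the pairs have the distribution described in Lemma 3.

*Step 3: comparison of Laplacians.* For an edge $g$ at $x$, let $y_g$ be its other endpoint. Define
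$$Q_{gh}=(\mathbf 1_{y_g}-\mathbf 1_{y_h})(\mathbf 1_{y_g}-\mathbf 1_{y_h})^\top,\qquad \mathrm{Cl}_x=\frac1d\sum_{\{g,h\}}Q_{gh}.$$
Let $\mathrm{St}_x$ be the Laplacian of the edges at $x$. For every $f$,
$$f^\top(\mathrm{St}_x-\mathrm{Cl}_x)f=d\Big(f(x)-\frac1d\sum_gf(y_g)\Big)^2\ge0. \tag{5}$$

Let $\mathrm{St}_i$ and $\mathrm{Cl}_i$ be these matrices at the $i$th elimination, and let $Z_i$ be the Laplacian of the edges it creates. The Laplacian $L_t$ of $H_t$ satisfies
$$L_t+\sum_{i\le t}(\mathrm{St}_i-\mathrm{Cl}_i)=L_0+\Delta_t,\qquad\Delta_t=\sum_{i\le t}(Z_i-\mathrm{Cl}_i). \tag{6}$$

Write $\overline Q=L_0^{-1/2}QL_0^{-1/2}$ on $\mathbf 1^\perp$. By (F1), $\|\overline{Q}_{gh}\|\le\rho$. Call time $t$ *good* if $\|\overline\Delta_t\|\le1/2$. The process fails at the first time that is not good.

At a good time, (5) and (6) give $L_t\preceq\frac32L_0$. We also claim that any two distinct remaining vertices $x,y$ satisfy
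$$\deg_{H_t}(x)\ge\frac1{2R_G(x,y)}\ge\frac1{2\rho}\ge2. \tag{7}$$
To see this, let $f$ be the indicator of $x$ on the remaining vertices. Extend $f$ to the eliminated vertices in reverse order, choosing each value so that (5) vanishes. Then (6) and (F1) give
$$\deg_{H_t}(x)=f^\top L_tf\ge\tfrac12f^\top L_0f\ge\frac1{2R_{H_0}(x,y)},$$
which implies (7).

*Step 4: the elimination order.* If $\nu=2$ there is nothing to eliminate, so assume $\nu\ge3$ in this step and the next. Put $\Gamma_t=\sum_{i\le t}\overline{\mathrm{Cl}}_i$. At a good time $t$, eliminate the vertex $x\notin\{u,v\}$ that minimizes $\operatorname{tr}\exp(\Gamma_t+\overline{\mathrm{Cl}}_x)$. This choice uses only revealed information.

By (5), $\mathrm{Cl}_x\preceq\mathrm{St}_x\preceq L_t$ and $\sum_x\mathrm{Cl}_x\preceq2L_t$. Thus $\|\overline{\mathrm{Cl}}_x\|\le3/2$ and $\sum_x\overline{\mathrm{Cl}}_x\preceq3I$. Also $e^z\le1+7z/3$ on $[0,3/2]$. If there are $j$ candidates for $x$, averaging the second inequality of (F3) over them yields
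$$\operatorname{tr}e^{\Gamma_{t+1}}\le(1+7/j)\operatorname{tr}e^{\Gamma_t}.$$
Hence $\operatorname{tr}e^{\Gamma_t}\le\nu e^{7(1+\ln\nu)}$. Up to and including a failure time, we therefore have
$$\Gamma_t\preceq(15\ln\nu)\,I. \tag{8}$$

*Step 5: the failure probability.* For each choice of sign, put
$$\theta=\pm\frac1{50000\,\rho\ln\nu},\qquad\eta=2|\theta|\sqrt{2\rho}+406\theta^2\rho .$$
By Lemma 3 and (7), the process $\Phi_t=\operatorname{tr}\exp(\theta\overline\Delta_t-\eta\Gamma_t)$, stopped at failure, is a supermartingale. Here we use that $\Gamma_{t+1}$ is determined before the next pairing is drawn. Its initial value is $\nu-1$.

Since $\rho\le c_0/\ln^2\nu$, we have $15\eta\ln\nu\le|\theta|/4$ for small $c_0$. At a failure time, (8) then shows that $\Phi_t\ge e^{|\theta|/4}$ for one of the two signs. By Markov's inequality, failure has probability at most $2\nu e^{-|\theta|/4}$. This is at most $\beta/2$ for small $c_0$.

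*Conclusion.* If no stage fails, the final graph consists of $K$ parallel edges between $u$ and $v$. By (7), $K\ge1/(2R_G(u,v))$. If $B$ of these edges point toward $v$, the last term of (4) is $(B-K/2)(\mathbf 1_v-\mathbf 1_u)$, as required. ∎

**Proof of Theorem 2:** By Lemma 1 we may take the output to be $S$. Individuals on loops are independent of $S$. Fix a cell directed from $u$ to $v\ne u$, and put
$$a=\mathbf 1_v-\mathbf 1_u,\qquad\alpha=\epsilon/4,\qquad\beta=\frac{\epsilon\delta}{32T}.$$

The network $G[U]$ is connected, so $|U|\le T$ and $\ln(|U|/\beta)=O(\lambda)$. For small $c_1$, Theorem 3 applies to the individuals in $G[U]$. Add the values of all other individuals to $F$. Then $S=W+Ba$ conditionally on $F$, and with probability at least $1-\beta$,
$$K\ge\frac{\lambda}{2c_1\epsilon^2}\ge\frac{128}{\alpha^2}\ln\frac1\beta .$$

For such $K$, Hoeffding's inequality gives $\Pr(B>K/2+\alpha K/16)\le\beta$. For $0\le j\le K/2+\alpha K/16$,
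$$\frac{\Pr(B=j)}{\Pr(B=j+1)}=\frac{j+1}{K-j}\le e^\alpha .$$
The symmetric bounds hold for the lower tail. Averaging over $F$, every set $\mathcal A$ satisfies
$$\Pr(S\pm a\in\mathcal A)\le e^\alpha\Pr(S\in\mathcal A)+2\beta. \tag{9}$$

We convert (9) to a pointwise bound by the usual argument (compare [12]). Let $P$ be the mass function of $S$, and let $\mathcal A_\pm=\{s:P(s)>e^{2\alpha}P(s\pm a)\}$. Applying (9) to the translate $\mathcal A_\pm\pm a$ gives
$$P(\mathcal A_\pm)\le e^{-\alpha}P(\mathcal A_\pm)+2\beta,$$
so $P(\mathcal A_\pm)\le4\beta/\alpha$. Except with probability $8\beta/\alpha=\delta/T$, the observed value $s$ therefore satisfies
$$P(s\pm a)\ge e^{-2\alpha}P(s)>0\quad\text{for both signs.} \tag{10}$$

We show that (10) protects every individual $k$ in the cell. Let $y_j=\Pr(S-X_ka=s+ja)$. Up to a monomial factor, the generating function of $S-X_ka$ is the homogeneous stable polynomial
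$$\prod_{l\ne k}\big(q_lz_{\mathrm{tail}(l)}+p_lz_{\mathrm{head}(l)}\big).$$
Fix the exponents of all variables other than $z_u,z_v$ at the values corresponding to $s$, by differentiating and substituting zero. Then set $z_u=1$. Up to a positive factor and a shift of index, the coefficients of the result are the $y_j$. By (F5), $y_{j-1}y_{j+1}\le y_j^2$.

Since $P(s+ja)=q_ky_j+p_ky_{j-1}$, it follows that
$$y_{-1}P(s+a)\le y_0P(s),\qquad y_0P(s-a)\le y_{-1}P(s).$$
By (10), $y_0$ and $y_{-1}$ are within a factor $e^{2\alpha}$ of each other. The posterior-to-prior ratios for $X_k=0$ and $X_k=1$ are $y_0/P(s)$ and $y_{-1}/P(s)$. As $P(s)$ is a convex combination of $y_0$ and $y_{-1}$, both ratios lie in
$$[e^{-\epsilon/2},e^{\epsilon/2}]\subseteq[1-\epsilon,1+\epsilon].$$
A union bound over the cells completes the proof. ∎

**Proof of Lemma 2:** Work in $G[U]$, with one edge per individual, and ignore loops. Let $\mu$ be the prior on these individuals and $P$ the mass function of $S_U$.

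*Step 1: a coupling along a trail.* Fix $s$ with $P(s)P(s+a)>0$. Draw $X$ and $X'$ independently from $\mu$, conditioned on $S_U(X)=s$ and $S_U(X')=s+a$.

The *difference graph* of $(X,X')$ consists of the edges with $X_k\ne X_k'$. Orient such an edge along its given direction if $X'_k=1$, and against it otherwise. The net inflow of this graph is $a$. So $u$ has one surplus outgoing arc, $v$ has one surplus incoming arc, and all other vertices are balanced.

At each vertex, independently choose a uniform maximum matching between incoming and outgoing arcs. Call the resulting system of unordered pairs $\pi$. If $d_y$ is the degree of $y$ in the difference graph, the triple $(X,X',\pi)$ has probability
$$\frac{\mu(X)\mu(X')}{P(s)P(s+a)\prod_y\lceil d_y/2\rceil!}. \tag{11}$$
Following the pairs from the unmatched arc at $u$ gives a trail $\gamma$ that ends with the unmatched arc at $v$.

Let $Y$ and $Y'$ be obtained from $X$ and $X'$ by flipping the bits on $\gamma$. Then $S_U(Y)=s+a$, $S_U(Y')=s$ and $\mu(Y)\mu(Y')=\mu(X)\mu(X')$. The difference graph of $(Y',Y)$ has the same edges as before, with the arcs outside $\gamma$ reversed. Each pair of $\pi$ lies wholly inside or wholly outside $\gamma$. Thus $\pi$ remains valid and gives the same trail.

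The map $(X,X',\pi)\mapsto(Y',Y,\pi)$ is therefore an involution preserving (11). In particular, $Y$ has the law of $X'$.

*Step 2: the chance of visiting $x$.* Let $\psi(s)$ be the probability that $\gamma$ visits $x$. We claim that
$$\psi(s)P(s)P(s+a)\le N\,P(s+\mathbf 1_x-\mathbf 1_u)\,P(s+\mathbf 1_v-\mathbf 1_x). \tag{12}$$

If $\gamma$ visits $x$, flip $X$ and $X'$ only on the part of $\gamma$ up to its first arrival at $x$. This gives configurations $\hat X,\hat X'$ with
$$S_U(\hat X)=s+\mathbf 1_x-\mathbf 1_u,\qquad S_U(\hat X')=s+\mathbf 1_v-\mathbf 1_x,$$
and with the same product of prior probabilities. The map $(X,X',\pi)\mapsto(\hat X,\hat X',\pi)$ is injective, since the undirected difference graph and $\pi$ determine the flipped part.

Fix $(\hat X,\hat X')$ and count the possible $\pi$. At each $y\ne x$, $\pi$ is still a maximum matching of incoming to outgoing arcs, giving at most $\lceil d_y/2\rceil!$ choices. Write $d_x=2j$. At $x$ there are now $j+1$ outgoing and $j-1$ incoming arcs. Exactly one pair consists of two outgoing arcs, and each other pair has one arc of each kind. This gives at most
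$$\binom{j+1}2(j-1)!=\frac{j+1}2\,j!\le N\,j!$$
choices. Summing (11) over the triples whose trail visits $x$ proves (12).

*Step 3: deleting $x$.* Mix the couplings $(X,Y)$ of Step 1 with weights $\min\{P(s),P(s+a)\}$. The total weight is $1-t(U)$, and both marginals are dominated by $\mu$. So the mixture extends to a coupling of $\mu$ with itself.

Whenever $\gamma$ avoids $x$, we have $S_{U\setminus\{x\}}(Y)=S_{U\setminus\{x\}}(X)+a$. Hence
$$t(U\setminus\{x\})-t(U)\le\sum_s\min\{P(s),P(s+a)\}\,\psi(s).$$
If $R=\infty$, then $\psi=0$ and we are done. Otherwise bound each term by $\sqrt{P(s)P(s+a)\psi(s)}$, apply (12), and shift the summation index. With $b=2\cdot\mathbf 1_x-\mathbf 1_u-\mathbf 1_v$, this gives
$$t(U\setminus\{x\})-t(U)\le\sqrt N\sum_s\sqrt{P(s)P(s+b)}. \tag{13}$$

*Step 4: an exponential bound.* Let $L$ be the Laplacian of $G[U]$, and let $f$ satisfy $|\langle f,a_k\rangle|\le1$ for all $k$. By Cauchy–Schwarz and the inequality $\cosh z-1\le z^2$ for $|z|\le1$,
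$$\begin{aligned}
\sum_s\sqrt{P(s)P(s+b)}&\le e^{-\langle f,b\rangle/2}\Big(\mathbb Ee^{\langle f,S_U\rangle}\,\mathbb Ee^{-\langle f,S_U\rangle}\Big)^{1/2}\\
&=e^{-\langle f,b\rangle/2}\prod_k\big(1+2p_kq_k(\cosh\langle f,a_k\rangle-1)\big)^{1/2}\\
&\le\exp\big(-\langle f,b\rangle/2+f^\top Lf\big).
\end{aligned}$$

Let $\phi$ be the potential of the unit current from $x$ to $\{u,v\}$, set to zero on other components. Then $\phi(u)=\phi(v)=0$ and $\phi(x)=\phi^\top L\phi=R$. Every cell has conductance at least $\kappa$ and carries current at most one, so $f=\kappa\phi$ is admissible. The exponent is $-\kappa R+\kappa^2R\le-\kappa R/2$. Substituting into (13) proves the lemma. ∎

**Proof of Theorem 4:** The claim is trivial for a loop. Let $e$ be directed from $u$ to $v\ne u$, and put $t=d_{TV}(S,S+a)$.

*Step 1: privacy bounds $t$.* Choose $\mathcal A$ with $t=\Pr(S+a\in\mathcal A)-\Pr(S\in\mathcal A)$. For $k\in e$, define
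$$\varphi_k(s)=q_k\mathbf 1[s\in\mathcal A]+p_k\mathbf 1[s+a\in\mathcal A]\in[0,1].$$
The mean of $\varphi_k(S)$ is $\Pr(S\in\mathcal A)$ given $X_k=0$, and $\Pr(S+a\in\mathcal A)$ given $X_k=1$. Therefore
$$\sigma_e^2\,t=\mathbb E\sum_{k\in e}(X_k-p_k)\varphi_k(S). \tag{14}$$

Let $M$ be the output of a suppressor witnessing that $\Pi$ is publishable. Let $\mathcal G$ be the event that $M$ reveals $\Pi$ and is $\epsilon$-semantically private. This event is determined by $M$, and $\Pr(\mathcal G^c)\le2\delta$.

On $\mathcal G$, Lemma 1 shows that $S$ is a function of $M$, and
$$|\mathbb E[X_k-p_k\mid M]|\le\epsilon\min\{p_k,q_k\}\le2\epsilon p_kq_k .$$
So $\mathcal G$ contributes at most $2\epsilon\sigma_e^2$ to (14).

The sum in (14) is bounded in absolute value by
$$\Big|\sum_{k\in e}q_k(X_k-p_k)\Big|+\Big|\sum_{k\in e}p_k(X_k-p_k)\Big|,$$
and each of these two terms has second moment at most $\sigma_e^2$. By Cauchy–Schwarz, $\mathcal G^c$ contributes at most $2\sigma_e\sqrt{2\delta}$. Hence $t\le2\epsilon+\sqrt{8\delta/\kappa}$.

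*Step 2: peeling.* Restricting $S$ to the component of $e$ cannot increase total variation distance. Peel this component down to the $r_0$-core $U^*$. There are at most $T$ deletions. By Lemma 2, each increases the distance by at most $\sqrt Ne^{-\kappa r_0/2}=\epsilon/T$. Thus
$$t^*:=t(U^*)\le3\epsilon+\sqrt{8\delta/\kappa}.$$

*Step 3: a linear test on the core.* Let $R=R_{G[U^*]}(u,v)$, so that $R\le1/\kappa$. If $t^*>1/4$, then $R\le16(t^*)^2/\kappa$.

Suppose instead that $t^*\le1/4$. By (F1), there is $f$ with $\mathrm{Var}\langle f,S_{U^*}\rangle=1$ and $\langle f,a\rangle=\sqrt R$. Put $j=\lceil4/\sqrt R\rceil$. By Chebyshev's inequality, $\langle f,S_{U^*}\rangle$ exceeds its mean by at least $2$ with probability at most $1/4$. After a shift by $ja$, it reaches the same threshold with probability at least $3/4$. The triangle inequality gives
$$\tfrac12\le d_{TV}(S_{U^*},S_{U^*}+ja)\le jt^*\le\frac{4t^*}{\sqrt R}+\frac14,$$
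so $R\le256(t^*)^2$.

In both cases $R\le256(t^*)^2/\kappa\le5000(\epsilon^2+\delta)/\kappa^2$. ∎

**Proof of Theorem 1:** There are $T$ calls to Algorithm 1, and each examines at most $T$ cells. A core needs $O(m+n)$ rounds of peeling. Each round discards disconnected vertices and inverts one grounded Laplacian, using $O((m+n)^3)$ operations. This gives the stated count.

*(a)* For the empty pattern every occupied cell is a loop, so the test accepts. By induction it accepts $\Pi^*$.

Let $U$ be the $r$-core of a cell with endpoints $u\ne v$, and let $x,y\in U$. Each of $x$ and $y$ has a unit flow to $\{u,v\}$ inside $U$ with energy at most $r$. The difference of these flows, corrected by at most one unit of current between $u$ and $v$, is a unit flow from $x$ to $y$. The square root of energy is a norm, so
$$\operatorname{diam}G[U]\le(2\sqrt r+\sqrt\tau)^2\le9r\le\frac{c_1}{\lambda\ln|U|}.$$
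Also $R_{G[U]}(u,v)\le\tau\le c_1\epsilon^2/\lambda$. Raising the conductances from $w_e$ to $\sigma_e^2$ preserves both inequalities, so Theorem 2 applies.

*(b)* Put $\ell=\ln(N_0T/\delta)$. Since $\delta\le\epsilon^2$, we have $\lambda\le2\ell$, and hence
$$r\ge\frac{c_1}{18\ell^2},\qquad\tau\ge\frac{c_1\epsilon^2}{18\ell^2}.$$
Let $\Pi$ be publishable under $D_0$. With conductances $\sigma_e^2(D_0)$, Theorem 4 bounds every core resistance by $10^4\epsilon^2/\kappa^2$, at a radius $r_0\le2\ell/\kappa$.

For large $C$ we have $r_0/A\le r$ and $10^4\epsilon^2/(\kappa^2A)\le\tau$. By (1) and monotonicity in the radius, the network with conductances $w_e$ has $R^{(r)}(e)\le\tau$ for all $e$. So Algorithm 1 accepts $\Pi$.

If an initial segment of the ordering is publishable, so are all shorter ones, and Algorithm 2 accepts its cells in turn. If $\Pi^*\cup\{c\}$ is publishable, so is the subset that was tested when $c$ was considered. In that case $c\in\Pi^*$.

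*(c)* Call $e\in E$ *light* if $w_e<1/\tau$, and let $z$ be the number of light cells. A published light cell is an isolated edge of resistance greater than $\tau$, so it fails the test. By (b), every pattern publishable under $D_0$ omits all light cells. Hence $s\ge z$.

List first the cells that are neither light nor marginal sums involving a light cell. Every set of such cells passes the test. Indeed, each light cell becomes a loop, because its row sum, its column sum and the grand total are all contracted. Every other occupied cell has core resistance at most $1/w_e\le\tau$.

So all these cells are published. If $z=0$, nothing is suppressed. Otherwise at most $\min\{3z+1,\ z+m+n+1\}$ cells are suppressed, which gives the claim. ∎

**Proof of Corollary 1:** Put $\delta'=(\delta/T)^3$. For large $C'$, Theorem 2 applies to every fixed pattern with failure probability $\delta'$, taking $U=\{u,v\}$ for each cell.

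Consider a modified run of the algorithm of [20] that performs all its tests but publishes every cell regardless. Each sample is drawn from the posterior given a fixed pattern. Its unconditional law is therefore $D$, and it agrees with the real data on that pattern. It is declared unsafe only if its values on the next fixed pattern are not $\epsilon$-semantically private. This has probability at most $\delta'$.

There are at most $T(T/\delta)^2$ samples in total. With probability at least $1-\delta$, none is declared unsafe. On this event the original algorithm coincides with the modified run. ∎
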